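# Weak-coupling law for the response repertoire of pulse-coupled networks of oscillators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many different responses a reliable network can give to one fluctuating input. For a fixed, strongly connected network of identical type I neurons, with smooth pulses and independent white-noise inputs, we determine the exponential growth rate of this number to first order in the coupling strength $g$. For a typical input the rate is $\gamma g+o(g)$, where $\gamma$ is the Lyapunov exponent of an explicit Poisson product of integer matrices. The number averaged over inputs grows at the strictly larger rate $\kappa Eg+o(g)$. Here $\kappa$ is independent of the wiring, and $E$ is the top eigenvalue of the hard-core hopping (quantum XY) operator on the synaptic graph. Both laws cover quadratic integrate-and-fire neurons above and below threshold.

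---

A neuron that receives the same fluctuating current on repeated trials reproduces its spike times [1], and a negative Lyapunov exponent explains why [2]. Teramae and Fukai argued that a pulse-coupled network keeps this reliability up to a critical coupling, and asked how it might still retain responses that reflect its initial state [3]. Lin, Shea-Brown and Young showed that unreliability requires feedback, and noted that horseshoes can coexist with sinks [4]. Lajoie, Thivierge and Shea-Brown bounded the entropy of spike patterns by the sum of the positive exponents [5]. That sum vanishes in a reliable network, because it weighs each response by its probability. Here we count all the responses that can be selected by preparing the initial state. Their growth rate is the topological entropy of a random flow. It is known to be related to volume growth [6], but we know of no calculation of its value for a recurrent noise-driven network. We derive its exact leading term as the coupling tends to zero, for a fixed, strongly connected network of type I neurons with smooth pulses. The mechanism is a relay: a neuron poised on its unstable trajectory can hand this state to a neuron that it drives. Counting the possible relays gives our main formula, Eq. (17).

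We consider $N\ge2$ phases $\phi_i\in\mathbb R/\mathbb Z$ obeying the Itô equations
$$d\phi_i=\omega\,dt+Z(\phi_i)\Big[\sigma\,dW_i+g\sum_ja_{ij}P(\phi_j)\,dt\Big],\tag{1}$$
where $\omega,\sigma>0$ and the $W_i$ are independent Wiener processes. The phase response $Z$ is smooth, and positive except for a zero of finite order at the firing phase $0$. The pulse $P$ is smooth and nonconstant. The weights have either sign, $a_{ii}=0$, and the graph with edges $j\to i$ for $a_{ij}\ne0$ is strongly connected. These data are fixed as $g\downarrow0$, and constants $C$ do not depend on $g$.

The quadratic integrate-and-fire (QIF) neuron $dX=(X^2+I)dt+\sigma dW$ has this form for every real $I$. Use the mean-return-time phase [7], defined by
$$\phi'(X)\propto\int_{-\infty}^X e^{2[(y^3-X^3)/3+I(y-X)]/\sigma^2}dy .$$
The Itô drift is then constant, and $Z=\phi'(X)$ has a double zero at $X=\infty$.

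Equation (1) generates diffeomorphisms $\Phi_t$ of the torus. Let $\Gamma_t\ge2$ bound the first two derivatives of $\Phi_s^{\pm1}$ for $s\le t$. Then $\mathbb E\Gamma_t^p\le e^{C_pt}$ for $t\ge1$, higher derivatives have all moments, and at fixed $t$ the flow is continuous in $g$ in these norms [8]. The *repertoire* $R_t(\epsilon)$ is the largest number of responses to one input such that any two are more than $\epsilon$ apart at some time in $[0,t]$. Its typical and mean growth rates are
$$h=\lim_{\epsilon\to0}\limsup_{t\to\infty}\frac{\mathbb E\log R_t(\epsilon)}t,\qquad
\bar h=\lim_{\epsilon\to0}\limsup_{t\to\infty}\frac{\log\mathbb ER_t(\epsilon)}t .\tag{2}$$

We begin with one uncoupled neuron, with flow $F_{s,t}$ and derivative $J(s,t)$ along a trajectory. Since $dJ=\sigma Z'J\,dW$, weighting by $J$ gives $W$ a bounded drift. We call the resulting dynamics *tilted*. Both diffusions are controllable and satisfy Hörmander's condition, so they mix exponentially in total variation. The original stationary law $\pi$ has a bounded density. The tilted one is uniform, by the change of variables $x\mapsto F_{0,t}x$.

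The length $\Delta_t\in(0,1)$ of a transported arc is a martingale. It is not constant on $[0,1]$, because an endpoint can reach the only zero of $Z$. The martingale $J$ is not constant either. Strict Jensen inequality and compactness, with $J$ describing the limits $\Delta_0\to0,1$, give $q<1$ such that
$$\mathbb E\sqrt{\Delta_1(1-\Delta_1)}\le q\sqrt{\Delta_0(1-\Delta_0)},\qquad \mathbb E\sqrt{J(0,1)}\le q.\tag{3}$$
Hence there is an attractor $\alpha(t)$, determined by the past and with law $\pi$. All trajectories approach it except a repeller $\beta(t)$, determined by the future. The repeller is uniformly distributed, since an arc contains it exactly when its length tends to $1$.

At a large fixed time, Eq. (3) contracts the mean square root of the distance between two uncoupled networks by a factor $1/4$. By $C^1$ continuity the factor is at most $1/2$ for small $g$. Thus the networks we study are reliable: any two given trials merge almost surely.

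We now define the relay process. Put $\chi=\int Z\,d\pi$, the slope of the firing rate with respect to a constant current. Take a stationary trajectory for $s\le0$, weight it by $Z(\phi(0))/\chi$, and continue it with the tilted dynamics. Let $p(s)$ be the probability density proportional to $Z(\phi(s))/J(0,s)$, where $J(0,s)=1/J(s,0)$ for $s<0$. Equation (3) makes this function integrable. With independent copies of the uncoupled flow, set
$$M_l(x)=\int p(s)\,P\big(F^{(l)}_{0,s}x\big)\,ds,\qquad \kappa=\chi\,\mathbb E\,\mathrm{TV}(M_1).\tag{4}$$
Here TV is total variation around the circle, and $\mathrm{TV}(M_l)\le\mathrm{TV}(P)$.

The constant $\kappa$ is positive. Choose $x,x'\ne0$ with $P(x)\ne P(x')$. Given $p$, the contributions of $s<0$ and $s>0$ to $M_1(x)-M_1(x')$ are independent. A strong push brings both phases arbitrarily close together. Pushing at once makes the second contribution nearly zero, while pushing after a short wait keeps it away from zero. By the support theorem [8] and Eq. (3), it is not deterministic.

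Think of a set $S$ of neurons as those on their repellers, and say that they hold *tokens*. Given a receiver $i$ and a number $u$, define a matrix $Q$ indexed by sets. For $j\in S$ and $i\notin S$, the entry $Q(S-j+i,S)$ is the number of solutions $x$ of
$$a_{ij}M_j(x)+\sum_{l\in S-j}a_{il}M_l(\beta_l(0))+\sum_{l\notin S}a_{il}M_l(\alpha_l(0))=u.\tag{5}$$
All other entries vanish. With $b=3\max|P|\max_i\sum_j|a_{ij}|$, we have $Q=0$ for $|u|>b/3$.

For each $i$, draw points $(t,u)$ from a Poisson process of intensity $\chi\,dt\,du$, with fresh functions $M_l$ at every point. Let $\Pi_K$ be the time-ordered product of the matrices $1+Q$ over $0\le t\le K$. Banach's formula for total variation as the integral of the number of preimages gives
$$\mathbb E\Pi_K=e^{\kappa KH},\qquad H(S-j+i,S)=|a_{ij}|,\tag{6}$$
with all other entries of $H$ zero. Write $\|\cdot\|$ for the sum of the absolute values of the entries, and define
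$$E=\text{spectral radius of }H,\qquad \gamma=\lim_{K\to\infty}K^{-1}\mathbb E\log\|\Pi_K\|.\tag{7}$$

These are the maxima of the corresponding quantities $E_k,\gamma_k$ for the blocks $|S|=k$, $0<k<N$. Each block is irreducible, since tokens can be shifted along directed paths. All entries of a block of $\Pi_K$ therefore eventually become at least one, and each of its columns grows almost surely at rate $\gamma_k$.

Let $w$ be the left Perron vector of this block of $H$. A jump multiplies $w\cdot v$ by $1+\zeta$, where $\zeta=wQv/(w\cdot v)$. The integral of $\zeta$ against the jump intensity is $\kappa E_k$. The integral of $\log(1+\zeta)$ is continuous on the simplex of vectors $v$ and lies strictly between $0$ and $\kappa E_k$. Consequently $0<\gamma<\kappa E$.

To connect this process with Eq. (2), we compare the repertoire with volumes. Let $\Psi(t,x)$ be the matrix of minors $\det(\partial\phi_{S'}(t)/\partial x_S)$, $|S|=|S'|$, and put $V_t=\int|\Psi(t,x)|\,dx$ entrywise. For every $\tau>0$ we have a version of Przytycki's inequality [9],
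$$h\le\tau^{-1}\mathbb E\log(C\|V_\tau\|),\qquad \bar h\le\tau^{-1}\log\mathbb E(C\|V_\tau\|).\tag{8}$$

To prove it, use time blocks of length $\tau+1$ and a grid of cubes of side $\epsilon$. Split each cube into pieces that keep diameter $O(\sqrt\epsilon)$ during the block and end in a single cube. If $\Gamma_{\tau+1}\le\epsilon^{-1/2}$, linearization at the center $x$ shows that $C\|\Psi(\tau+1,x)\|$ pieces suffice. Otherwise $C\Gamma_{\tau+1}^N$ suffice, and this contribution tends to zero in mean with $\epsilon$. The number of itineraries through the pieces bounds the repertoire at resolution $C\sqrt\epsilon$.

Now average over the input in the first unit of time of each block. Equation (1) satisfies Hörmander's condition uniformly in $g$: at $\phi_i=0$, repeated brackets of $Z(\phi_i)\partial_i$ with the drift give a nonzero multiple of $\partial_i$. The law of $\Phi_1x$, weighted by a polynomial in $D\Phi_1$, therefore has a uniformly bounded density [10]. So each block multiplies the conditional mean number of itineraries by at most $C\|V_\tau\|$, plus the vanishing contribution. Independence of the blocks and Jensen's inequality give Eq. (8).

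For the opposite direction, fix $0<k<N$ and let $\Sigma_t$ be the image of a $k$-dimensional coordinate torus. Let $m_S(t)$ be its volume projected on the coordinates $S$, counted with multiplicity. The sum $m(t)=\sum_{|S|=k}m_S(t)$ is comparable to its volume, and $m(t)\ge1$ by degree. With $t$ running through the multiples of any fixed time,
$$h\ge\liminf t^{-1}\mathbb E\log m(t),\qquad \bar h\ge\liminf t^{-1}\log\mathbb Em(t).\tag{9}$$

This follows from the Yomdin–Gromov lemma [11]. Call a map from $[0,1]^k$ to $\mathbb R^N$ a chart if its derivatives of orders $1,\dots,r$ are bounded by one. If those of a map $f$ are bounded by $L\ge1$, the lemma covers the part of $f\circ(\text{chart})$ in a unit ball by at most $C_rL^{k/r}$ reparametrized charts.

Apply the lemma in blocks of length $s$, after magnifying by $1/\epsilon$, to each lift of a ball that the image meets. A maximal separated set is spanning, so
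$$m(ns)\le C_\epsilon R_{ns}(\epsilon)\,Y_1\cdots Y_n .$$
The $Y_j\ge1$ are independent and identically distributed, and as $\epsilon\to0$ their moments are bounded by those of $C_r\Gamma_s^{k/r}$. Taking logarithms gives the first inequality in Eq. (9) with an error $(\log C_r)/s+C/r$. Hölder's inequality gives
$$\mathbb Em\le(C_\epsilon\mathbb ER)^{1-1/r}\big(\mathbb E[m\,Y_1^r\cdots Y_n^r]\big)^{1/r}.$$
Bounding $m$ in the last factor by $C$ times the product of the block values of $\Gamma_s^k$ gives the second inequality with the same error. Let $s\to\infty$ and then $r\to\infty$.

We next compute the mean growth of the minors. Take $\ell\sim\log^2(1/g)$ and $T=\ell^2$. We show that, entrywise and uniformly in $x$ and $v$,
$$\mathbb E|\Psi(T,x)v|=(1+\kappa gTH)|v|+o(gT)\|v\|.\tag{10}$$

Let $J_i$ be the derivative of neuron $i$ with its total input held fixed, and put $D_S=\prod_{i\in S}J_i$. In the linear equation for $\Psi$, the diagonal propagators are the $D_S$. The coefficient leading from $S$ to $S-j+i$ is $\pm ga_{ij}Z(\phi_i)P'(\phi_j)$. Expand $\Psi$ in these coefficients. The conditional mean of $D_S(s,t)$ is at most $e^{Cg(t-s)}$, so the terms of order two and higher contribute $O(g^2T^2)$. The same expansion gives
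$$\mathbb E[m(t+s)\mid\mathcal F_t]\le e^{Cgs}m(t),\tag{11}$$
where $\mathcal F_t$ denotes the past.

We will repeatedly use Girsanov's theorem in the following form. Weight the law by a product of factors $J_i(s,s')$ that do not overlap for any one neuron. Then adding currents $O(g)$ for a time $O(T)$ changes the weighted mean of a bounded path functional by $O(gT)$. Indeed, the weight gives the noises bounded drifts. Under it, the logarithm of the Girsanov density has drift $O(gT)$ and quadratic variation $O(g^2T)$.

For the diagonal term,
$$\frac d{dt}\mathbb ED_S=g\sum_{i\in S}\sum_ja_{ij}\,\mathbb E[D_SZ'(\phi_i)P(\phi_j)].$$
Without coupling the last expectation decays exponentially, because the tilted phase becomes uniform and $\int Z'=0$. Hence $\mathbb ED_S(0,T)=1+O(g+g^2T^2)$.

Up to $O(g^2T^2)$, a first-order term has mean absolute value $g|a_{ij}|$ times the uncoupled quantity
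$$\mathbb E\Big|\int_0^TJ_i(s,T)Z(\phi_i(s))\,P'(\phi_j(s))J_j(0,s)\,ds\Big|.$$
Discard $s<\ell$, at a cost $O(\ell)$. By mixing, we may then start the receiver from $\pi$ and the sender from a uniform phase $x$. The average over $x$ is the total variation of $x\mapsto\int J_i(s,T)Z(\phi_i(s))P(\phi_j(s;x))\,ds$.

Factor out the total weight $\int J_i(c,T)Z(\phi_i(c))\,dc$. Its integrand has mean $\chi$. Under that weighting, the normalized profile seen from time $c$ is a truncation of $p$. The truncations converge in $L^1$, so the displayed quantity is $(\kappa+o(1))T$.

It remains to exclude cancellation between the terms of one component of $\Psi v$. We use
$$\Big|\sum x_n\Big|\ge\sum|x_n|-2\sum_{n<n'}\sqrt{|x_nx_{n'}|}.$$
After the same truncation, the term starting from $S$ contains the factor $D_S(0,\ell)$, and its remaining factor has bounded conditional mean. For $S\ne S''$, Eq. (3) gives $\mathbb E\sqrt{D_S(0,1)D_{S''}(0,1)}\le q$ at $g=0$. The bound stays below one for small $g$. The cross terms are therefore exponentially small in $\ell$, and Eq. (10) follows.

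Iterating Eq. (10) against the positive Perron vectors, and using Eqs. (8) and (9), we obtain $\bar h=\kappa Eg+o(g)$.

The typical rate requires actual orbits. Fix $K$ and let $g\tau\to K$. We will construct arcs $B_l(0)$ shrinking to $\beta_l(0)$, arcs $A_l(\tau)$ of vanishing length, and a coupling of $\Pi_K$ with the input, such that the following holds with probability tending to one.

> **(R)** Let $|S|=|S'|$. Take any continuous graph $x_{S^c}=f(x_S)$ over $\prod_{l\in S}B_l(0)$ whose components $f_l$ avoid $B_l(0)$, and any $z$ with $z_l\notin A_l(\tau)$. Then at least $\Pi_K(S',S)$ points of the graph reach $\phi_{S'}(\tau)=z$.

First consider one neuron. Call an added current $g\xi(s)$ *admissible* if $|\xi|\le b$, and write $F^u$ for the flow with $\xi\equiv u$. Since $Z\ge0$, admissible paths lie between those of $F^{-b}$ and $F^b$. The separation of two such extreme paths is a martingale plus a drift $O(g)$.

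For each time $t$ that we use, draw independent auxiliary points $y_t$, with law $\pi$, and $z_t$, uniform. Let $A(t)$ be the arc reachable at time $t$ from $y_t$ at time $t-\ell$. Let $B(t)$ be the arc from which $z_t$ is reachable at time $t+\ell$. Widen both by $g^2$. They are independent, have mean length $O(g\ell)$, and each contains a point with bounded density. So they are disjoint and shorter than $1/4$, except with probability $O(g\ell)$. They shrink in probability to $\alpha(t)$ and $\beta(t)$.

For $2\ell\le t'-t\le T$, a *resonance* on $[t,t']$ is a value $u\in[-b,b]$ for which $F^u$ carries $y_t$ at time $t-\ell$ to $z_{t'}$ at time $t'+\ell$. Their mean number is the mean final separation of $F^{\pm b}y_t$, which is $O(gT)$. Restarting when this separation reaches one shows that the mean number beyond the first is $O(g^2T^2)$.

Outside an event of probability $O(g\ell)$, two statements hold.

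> **(a)** If there is no resonance, every admissible path on $[t,t']$ starts in $B(t)$ or ends in $A(t')$.
>
> **(b)** If there is a resonance, it is unique, and every admissible path from $A(t)$ to $B(t')$ joins the same lifts of these arcs as the resonant path.

To see this, apply Eq. (3) to a grid of mesh $g^{10}$, and transfer it to $F^{\pm b}$ by Girsanov's theorem and the Cauchy–Schwarz inequality. We may discard events of probability $O(g^2)$. Each of $F^{\pm b}_{t,t+\ell}$ then stretches one cell over all but $g^{10}$ of the circle, and this image contains $z_t$. So each compresses the complement of $B(t)$ to length $g^{10}$, and at time $t'$ the length is still below $g^3$.

Admissible paths from that complement therefore end within $g^3$ of the lifted interval between $F^{-b}y_t$ and $F^by_t$. By Eq. (3) again, the ends of this interval lie within $g^3$ of lifts of the unwidened $A(t')$. Either these lifts coincide, or the interval contains whole lifts of $B(t')$. Each such lift produces a resonance. This proves (a) and (b).

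Divide $[0,\tau]$ into windows $[t,t']$ of length $T$, adjusting $\ell$ so that they fit. Give each resonance a center $c$, drawn with density proportional to $Z(\phi(c))J(c,t'+\ell)$ along its path. Changing variables from $z_{t'}$ to $u$ gives, for any bounded observable $G$,
$$\mathbb E\sum_{\rm resonances}G=g\int_{-b}^bdu\int_{t-\ell}^{t'+\ell}dc\;\mathbb E\big[Z(\phi(c))J(c,t'+\ell)\,G\big].\tag{12}$$
By the Girsanov estimate, resonances have intensity $(\chi+o(1))g\,dc\,du$. Seen from $c$, the path has the law that defines $p$, up to $o(1)$ in total variation.

Under this law, $J$ is a martingale before $c$, apart from the bounded weight $Z(\phi(c))/\chi$, and $1/J$ is a martingale after $c$. Use Doob's inequality and a union bound over unit intervals. With probability tending to one, all derivatives taken toward $c$, and all unit-time bounds $\Gamma$, are at most $\ell^C$.

We may therefore linearize in unit steps about the resonant path, forward from $y_t$ and backward from $z_{t'}$. For every admissible $\xi$ the deviations stay below $g\ell^C$, and the two solutions arrive at $c$ with difference
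$$g\int\frac{Z(\phi(s))}{J(c,s)}\,[\xi(s)-u]\,ds+O(g^2\ell^C).\tag{13}$$
The error includes the widening of the arcs, and the margins of length $\ell$ contribute $o(g)$. Write $\langle\xi\rangle$ for the average over the window with the weight in Eq. (13), and let $\eta\to0$ slowly enough. We obtain a third statement.

> **(c)** If $\langle\xi\rangle\ge u+\eta$, every path from $A(t)$ ends above the lift of $B(t')$ named in (b). If $\langle\xi\rangle\le u-\eta$, it ends below. In both cases it misses $B(t')$.

Equation (13) is a Melnikov integral [12]. For the QIF neuron, the substitution $X=-\psi'/\psi$ turns a resonance into an eigenvalue of a random Schrödinger operator, with $p\propto\psi^2$. The Poisson limit below parallels Molchanov's theorem on such eigenvalues [13].

Suppose that neuron $i$ has a resonance. The noises of the other neurons are independent of it. With probability tending to one, they satisfy the conclusion of (a) on both $[t,c]$ and $[c,t']$. Moreover, uniformly over their admissible paths,
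$$\langle P(\phi_l)\rangle=M_l(\phi_l(c))+o(\eta),\tag{14}$$
because $p$ is integrable and the flow is continuous in $g$ on bounded time intervals.

For almost every $u$, Eq. (5) has finitely many solutions, and all are sign changes. Also $u$ differs from every sum $\sum_la_{il}M_l(x_l)$ with $x_l\in\{\alpha_l,\beta_l\}$. With probability tending to one, these sums are thus at least $2\eta$ from $u$. Likewise the solutions lie in disjoint arcs, avoiding $A_j(c)\cup B_j(c)$, at whose ends the left side of Eq. (5) is at least $2\eta$ above and $2\eta$ below $u$. These arcs can be computed from the truncated functions, so they depend only on the window and its margins.

Nonadjacent windows are independent, and so are different neurons. The probability that one neuron resonates in two adjacent windows is $o(gT)$. Indeed, at the end of their overlap, the extreme paths of the second window are within $\ell^{-1/2}$ of each other, except with probability $O(g\ell^{3/2})$. Its conditional probability of resonance is then $o(1)$.

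Poisson approximation for locally dependent events [14] now shows that the ordered sequence of matrices converges in law to the one defining $\Pi_K$. The values are countable, so the two sequences can be coupled to agree with probability tending to one. We may also assume that all the exceptional events above are absent, and that at least two windows separate the resonances from each other and from $0$ and $\tau$.

The entry $\Pi_K(S',S)$ counts *histories*: sequences of token moves at resonances, each with a choice of one arc. Fix a history. Take as unknowns the currents $\xi_l$, with $|\xi_l|\le b/3$, and for each move a point $x$ in its arc.

At a resonance of $i$, the history predicts a value of $\langle\xi_i\rangle$. It is the left side of Eq. (5) if a token moves, and the corresponding sum over attractors and repellers otherwise. On that window, add to $\xi_i$ the smallest constant that brings its average within $\eta$ of the prediction. The corrected currents are admissible.

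With these currents, integrate each neuron backward while it holds a token, starting from $z$ or from the value $x$ at the center where it gives the token away. Integrate it forward otherwise, starting from $f(\phi_S(0))$ or from that same $x$. When it receives a token, let the two pieces meet at the end of the window, with a lifted mismatch $d$.

By induction using (a)–(c), forward pieces avoid $B$ and backward pieces avoid $A$ at every window boundary. In particular $f(\phi_S(0))$ is defined. At each center, the neurons other than the receiver and the sender lie in $A_l(c)$ or $B_l(c)$, as the history prescribes.

Replace $\xi_l$ by $\sum_ja_{lj}P(\phi_j)$. Replace each $x$ by $x\pm d$, clipped to its arc. By (c), $d$ has opposite signs at the two ends, so we can choose the sign to point inward at both. This is a continuous compact self-map of a closed convex set, with the $L^2$ topology on currents. Schauder's theorem gives a fixed point.

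At the fixed point every $d$ vanishes, and Eq. (14) shows that every added constant vanishes. We have an orbit of Eq. (1). Different histories give different orbits, because at some time they place a neuron in disjoint arcs. This proves (R).

Apply (R) to constant graphs. The area formula gives $V_\tau\ge(1-o(1))\Pi_K$ with probability tending to one. Equations (6) and (10) give $\limsup\mathbb EV_\tau\le\mathbb E\Pi_K$. Hence $V_\tau-\Pi_K\to0$ in mean. Equation (8), followed by $K\to\infty$, yields $\limsup h/g\le\gamma$.

The reverse inequality needs more work, because (R) fails occasionally and cannot simply be iterated. We will show that volume, once gained, is usually kept forever. Fix $0<k<N$. Let $s_1\ge\dots\ge s_N$ be the singular values of $D\Phi_{t_0}$, and put $\Omega_j=s_1\cdots s_{j-1}\sqrt{s_j}$. At $g=0$ the singular values are the independent $J_l$. So Eq. (3) and continuity give, for each fixed integer $t_0$ and all small $g$,
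$$\sup_x\mathbb E\Omega_j\le Cq^{t_0},\qquad 1\le j\le N,\tag{15}$$
with $C$ independent of $t_0$. We draw two consequences, writing $\Gamma=\Gamma_{t_0}$.

The first is that thin sets stay thin. Define the *content* of a set as the infimum of $\sum r^{k-1/2}$ over covers by cubes with sides $r$. As in the argument of Douady and Oesterlé [15], cover the image of a cube by cubes of side $s_kr$. Its content is at most $C\Omega_kr^{k-1/2}$ if $r\le\Gamma^{-2}$, and at most $(C\Gamma r)^{k-1/2}$ always.

For large $t_0$, the content of a transported set at multiples of $t_0$ is therefore a supermartingale until it reaches some constant $c_0\le1/2$. Consider the $\delta$-neighborhood of the $(k-1)$-dimensional coordinate tori through a given point. Its content is $O(\sqrt\delta)$. Except with probability $O(\sqrt\delta)$, all its $k$-dimensional coordinate projections thus have measure below $1/2$ at every later multiple of $t_0$.

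The second consequence is a growth lemma of the kind used for billiards [16]. Define the *size* of a point of $\Sigma_t$ as the supremum of the $\rho\le\rho_0$ for which $\Sigma_t$ contains a graph over the tangent ball of radius $\rho^2$, with second derivative at most $1/\rho$. Put $U_t=\int_{\Sigma_t}\rho^{-\theta}$, so that $1\le m(t)\le CU_t$. For suitable $\theta$, $t_0$ and $\rho_0<1$, and for $gnt_0\le1$,
$$\mathbb E[U_{t+nt_0}\mid\mathcal F_t]\le2^{-n}U_t+Cm(t).\tag{16}$$

Indeed, by the inverse function theorem, one step changes the size to at least $\rho\Gamma^{-C}$. Call the step good at a point if $\Gamma\le\Gamma_*$, all tangent vectors expand by at least $4\Lambda^2$, and the induced map of normal spaces has norm at most one.

In a good step, let $f_1$ and $f_2$ be the tangential and normal components of the transported graph. The derivative $Df_1$ varies by $O(\Gamma_*\rho)$, and
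$$Df_2=O(\Gamma_*\rho),\qquad D^2f_1=O(\Gamma_*/\rho),\qquad |D^2f_2|\le\rho^{-1}+O(\Gamma_*).$$
For small $\rho_0$, the graph of $f_2\circ f_1^{-1}$ therefore has size at least $\min(\Lambda\rho,\rho_0)$.

Let $\mathcal J$ be the tangential Jacobian, whose mean is bounded independently of $t_0$ by Eq. (11). If the expansion condition fails, then $\mathcal J\le2\Lambda\Omega_k$. If the normal condition fails, then $\mathcal J\le\Omega_{k+1}$. For large $\Gamma_*$, Eq. (15) gives $\mathbb E[\mathcal J;\text{bad}]\le C\Lambda q^{t_0}$. By Hölder's inequality,
$$\mathbb E[\mathcal J\Gamma^{C\theta};\text{bad}]\le(C\Lambda q^{t_0})^{1-C\theta}e^{C'\theta t_0}.$$
Choose $\theta$ so that this decays in $t_0$. Then choose $\Lambda$ with $\Lambda^{-\theta}\mathbb E\mathcal J\le1/4$, then $t_0$ making the last display at most $1/4$, and finally $\Gamma_*$ and $\rho_0$. This proves Eq. (16) for $n=1$. Iteration with Eq. (11) proves it in general.

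Now fix $\epsilon>0$. Take a large $L$ and a time $t_1=nt_0$ with $2^{-n}\le1/L$, and let $t$ run through the multiples of $t_1$. Let $\mathcal B_t$ be the event $m(t+t_1)<U_t/L$. By Eq. (16), the ratio $U_{t+2t_1}/U_t$ has mean at most $C$, and its mean restricted to $\mathcal B_t$ is at most $C/L$. Jensen's inequality gives
$$\mathbb E\log(U_{t+2t_1}/U_t)\le\log2C-\mathbb P(\mathcal B_t)\log L .$$
The left side telescopes, and $U_t\ge1$. So the long-time average of $\mathbb P(\mathcal B_t)$ is at most $\epsilon$, for an $L$ that does not depend on $t_1$.

Take a grid of side $r$. An *$S$-patch* is a part of $\Sigma_t$ that is a smooth graph over one grid cube in the coordinates $S$, with oscillation at most $\sqrt r$. Distinct $S$-patches have disjoint interiors. Given $\rho_1>0$, and for small $r$, they contain all points whose size and projection Jacobian exceed $\rho_1$. The remaining points contribute at most $(\rho_1^\theta+\rho_1)U_t$ to $m_S(t)$.

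Call a patch *hit* if $\beta_S(t)$ lies more than $2\delta$ inside its cube, and each other $\beta_l(t)$ is more than $2\delta$ from the range of the corresponding coordinate. Let $X_t$ count the hit patches over all $S$. The vector $\beta(t)$ is uniform and independent of the past. Choosing $\rho_1$, $r$ and $\delta$ successively small therefore gives
$$(1-2\delta)^k\,\mathbb E[X_t\mid\mathcal F_t]\ge m(t)-\epsilon U_t/(4L).$$

Let $\mathcal G_t$ be the event that, for every $l$, the lifted flow over $[t,t+t_1]$ sends all states with $x_l\in[\beta_l+\delta,\beta_l+1-\delta]$ to within $\delta$ of one lift of $\alpha_l(t+t_1)$ in that coordinate. Its probability tends to one as $t_1\to\infty$ and then $g\to0$. On $\mathcal G_t$, the Poincaré–Miranda theorem shows that the image of a hit $S$-patch has projected volume at least $(1-2\delta)^k$.

The variable $m(t+t_1)-(1-2\delta)^kX_t1_{\mathcal G_t}$ is thus nonnegative. By Eq. (11) and the bound $X_t\le r^{-k}m(t)$, its conditional mean is at most $\epsilon U_t/(2L)$ for large $t_1$ and small $g$. Outside $\mathcal B_t$ and a further event of probability $\epsilon$, it follows that $\mathcal G_t$ holds and $m(t+t_1)\le2X_t$.

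Extend each hit $S$-patch to a continuous graph over the whole $S$-torus, with the same range in each coordinate. By degree, every later image of this closed graph projects onto that torus. On $\mathcal G_t$, the added part lands in the $\delta$-neighborhood of the $(k-1)$-dimensional coordinate tori through $\alpha(t+t_1)$. For small $\delta$, this set stays thin except with probability $\epsilon$. Every hit patch then keeps projected volume at least $1/2$ forever.

Let $m^*(t)$ be the infimum of $m$ over the multiples of $t_1$ from $t$ onward. We have shown that, with time-averaged probability at least $1-3\epsilon$,
$$X_t/2\le m^*(t+t_1)\le m(t+t_1)\le2X_t .$$

Finally take $K$ large, and let $\tau$ be the multiple of $t_1$ nearest to $K/g$. Statement (R) applies to all hit patches at once. Use the set $S$ with the most hits. Every column of the $k$th block of $\Pi_K$ grows at rate $\gamma_k$, so with probability at least $1-\epsilon$,
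$$m(t+t_1+\tau)\ge2^{-N-1}e^{(\gamma_k-\epsilon)K}X_t .$$
Together with the previous display at $t$ and $t+\tau$, this shows that $\log m^*$ gains at least $(\gamma_k-\epsilon)K-C$ in time $\tau$, with time-averaged probability at least $1-7\epsilon$. It never decreases, and $m\ge m^*$. Equation (9) therefore gives
$$h\ge(1-7\epsilon)\big[(\gamma_k-\epsilon)K-C\big]/\tau .$$
Let $g\to0$, $K\to\infty$ and $\epsilon\to0$, in that order. For every network (1) satisfying our assumptions, we arrive at the main formula
$$\boxed{\;h=\gamma g+o(g),\qquad \bar h=\kappa Eg+o(g),\qquad 0<\gamma<\kappa E,\;}\tag{17}$$
with $\kappa$, $E$ and $\gamma$ given by Eqs. (4) and (7).

Equation (17) has two notable consequences. First, the leading term of the mean rate separates into a factor for the neuron and a factor for the wiring, as the approximate Lyapunov exponent of Ref. [3] does. The wiring factor does not distinguish excitation from inhibition. In spin notation $H=\sum_{ij}|a_{ij}|S_i^+S_j^-$, so when $|a_{ij}|$ is symmetric, $-E$ is the ground-state energy of the spin-1/2 XY ferromagnet on the synaptic graph.

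For two neurons, $E=\sqrt{|a_{12}a_{21}|}$. For a directed ring with unit weights, the Jordan–Wigner transformation [17] gives $E_k=\sin(\pi k/N)/\sin(\pi/N)$. For all-to-all unit weights, $E_k=k(N-k)$. In these examples the mean repertoire is dominated by responses in which half of the neurons are poised on their repellers.

Second, typical inputs can yield far fewer responses than the mean suggests. Take $a_{ij}=1$ for all $i\ne j$, so that $E=\lfloor N^2/4\rfloor$ and $w$ is constant. The jump $\zeta$ defined after Eq. (7) satisfies $\int\zeta\,du\le N\,\mathrm{TV}(P)$. Given $p$, the two sums in Eq. (5) have independent bounded terms, and their total mean depends only on $k$.

By Hoeffding's inequality, values of $u$ outside an interval of length $O(\sqrt{N\log N})$ contribute $O(1)$ to $\mathbb E\int\zeta\,du$. Inside that interval, Jensen's inequality bounds $\int\log(1+\zeta)\,du$ by $O(\sqrt N\log^{3/2}N)$. Summing over receivers gives $\gamma=O((N\log N)^{3/2})$, so $\gamma/(\kappa E)\to0$ as $N\to\infty$.

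Our analysis has limits. We take $g\to0$ at fixed $N$, so the last comparison concerns the coefficients in Eq. (17), and not large networks at a fixed coupling. The pulses may be narrow but must be smooth, and we have not treated the delta pulses of Ref. [3]. We distinguish responses by their phase trajectories. The coefficient $\gamma$ is specified by uncoupled neurons and the weights, but we have no closed form for it.

In summary, a weakly coupled network of the form (1) forgets almost every initial state, yet its repertoire grows exponentially at a rate that we have determined to leading order. Rare episodes of the input allow one neuron to pass an instability to another. These episodes form a Poisson process in the limit, the typical rate is the growth rate of the resulting relay histories, and the mean rate is given by the top eigenvalue of their hopping operator.

---

[1] Z. F. Mainen and T. J. Sejnowski, Science **268**, 1503 (1995).

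[2] J. Teramae and D. Tanaka, Phys. Rev. Lett. **93**, 204103 (2004).

[3] J. Teramae and T. Fukai, arXiv:0708.0862; see also Phys. Rev. Lett. **101**, 248105 (2008).

[4] K. K. Lin, E. Shea-Brown and L.-S. Young, arXiv:0708.3061 and arXiv:0708.3063.

[5] G. Lajoie, J.-P. Thivierge and E. Shea-Brown, arXiv:1311.7128.

[6] Y. Kifer and Y. Yomdin, Lecture Notes in Math. **1342**, 361 (1988).

[7] J. T. C. Schwabedal and A. Pikovsky, Phys. Rev. Lett. **110**, 204102 (2013).

[8] H. Kunita, *Stochastic Flows and Stochastic Differential Equations* (Cambridge University Press, 1990).

[9] F. Przytycki, Invent. Math. **59**, 205 (1980).

[10] S. Kusuoka and D. Stroock, J. Fac. Sci. Univ. Tokyo IA **32**, 1 (1985).

[11] Y. Yomdin, Israel J. Math. **57**, 285 (1987); M. Gromov, Astérisque **145–146**, 225 (1987).

[12] V. K. Melnikov, Trans. Moscow Math. Soc. **12**, 1 (1963).

[13] S. A. Molchanov, Commun. Math. Phys. **78**, 429 (1981).

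[14] R. Arratia, L. Goldstein and L. Gordon, Ann. Probab. **17**, 9 (1989).

[15] A. Douady and J. Oesterlé, C. R. Acad. Sci. Paris A **290**, 1135 (1980).

[16] N. Chernov, J. Stat. Phys. **94**, 513 (1999).

[17] E. Lieb, T. Schultz and D. Mattis, Ann. Phys. **16**, 407 (1961).
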